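# Kill-and-Restart Algorithms in a Large MapReduce Cluster with Tight Speed Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MapReduce scheduler can launch and kill copies of a task, but it often cannot checkpoint them. We determine how much extra speed such a scheduler needs to be competitive for weighted flowtime against the offline non-preemptive optimum. Task workloads are revealed on arrival and lie in a known range whose endpoints have ratio $P$. The cluster has $M\ge 16(\log_2P+1)$ identical machines. In this setting, speed $\Theta(\log\log P/\log\log\log P)$ is necessary and sufficient for a competitive ratio polylogarithmic in $P$. A scheduler that never kills needs speed $\Omega(\log P/\log\log P)$, so killing saves an exponential amount of speed. At every sufficiently large constant speed, and with no limit on computation, the best ratio lies between $2^{\Omega(\sqrt{\log P})}$ and $2^{O(\sqrt{\log P\log\log P})}$. Our algorithms are deterministic and respect the precedence between Map and Reduce. The lower bounds hold for randomized algorithms and single-task jobs.

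## I. Introduction

MapReduce [2] divides a job into map tasks and reduce tasks, and the reduce tasks wait until all the map tasks are done. Any task can be executed again from its input. A scheduler can therefore clone a slow task [3], or kill a copy to free its machine. Unless the task is checkpointed, a kill discards all of the copy's work.

Xu and Lau [1] asked for an online scheduler with a provable bound on weighted flowtime in such a cluster. Their algorithm, SRPTMS+C, does not preempt running tasks. They state that at speed $1+\epsilon$ its competitive ratio depends only on $\epsilon$. Their analysis, however, treats each job as holding its target share of the machines at every instant, which requires preemption. The later algorithms of [4] assume checkpointing explicitly.

What can be guaranteed with launches and kills alone? The difficulty is present even without stragglers. If long tasks keep their machines, a burst of urgent short tasks must wait. If they give way, repeated bursts can destroy their work again and again. This conflict can arise at all $\log P$ scales of workload at once.

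For known workloads and $M\ge16(\log P+1)$ machines, we make the following contributions.

- After discussing earlier work in Section II, we reduce the analysis of flowtime to a comparison of the service obtained by the algorithm and by the optimum (Section III).
- We design a slow-start algorithm with speed $O(\log\log P/\log\log\log P)$. Its ratio is $O(\log^6P)$ for MapReduce jobs and $O(\log P)$ for single-task jobs (Section IV).
- We design a constant-speed algorithm with ratio $2^{O(\sqrt{\log P\log\log P})}$. It solves NP-hard subproblems exactly. Both algorithms also tolerate independent Pareto stragglers of known scale and shape at least 1, at four times the speed and a further factor $O(\log^2M)$ in the ratio (Section V).
- We prove lower bounds that match the first algorithm's speed up to a constant, and the second algorithm's exponent up to a factor $O(\sqrt{\log\log P})$. Without kills, every constant speed leaves a ratio polynomial in $P$ (Section VI).

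The constants in the speeds are large, and we have not optimized them.

## II. Related Work

Speed augmentation was introduced by Kalyanasundaram and Pruhs [5]. With preemption, speed $1+\epsilon$ gives a constant ratio for weighted flowtime even on unrelated machines [6]. Our Lemma 1 adapts the argument of [6], which charges each arriving job for the delay it causes and suffers.

Without preemption, Phillips, Stein, Torng and Wein [7] obtain a constant ratio with $O(\log P)$ times as many machines. We borrow their separation of tasks into size classes for our backup groups. Epstein and van Stee [8] show that $\ell$ machines against one give ratio $\Theta(P^{1/\ell})$ for unweighted jobs and constant $\ell$. Speed alone does not give a constant ratio on one machine [9]. Our Proposition 1 is a multi-machine version of these lower bounds. Constant ratios are possible if jobs may be rejected [9], [10], and offline with extra speed [11].

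The restart model goes back to Shmoys, Wein and Williamson [12]. For unweighted flowtime of $n$ jobs at unit speed, Geng, Sun, Yang and Zhang [13] show that the optimal ratio with restarts is $\Theta(\sqrt{n/M})$ for $M\ge2$. We know of no earlier subpolynomial ratio for flowtime with restarts at constant speed.

Three further ideas come from other settings. Canetti and Irani [14] showed that the loss from abandoning work accumulates over scales in online interval selection. Serving the heaviest queue is the max-weight principle [15]. Growing an allocation geometrically while no loss occurs is the slow start of TCP [16].

## III. System Model and Problem Formulation

The cluster has $M$ identical machines. Finitely many jobs arrive over time, each with a positive weight, some map tasks and possibly some reduce tasks. A reduce task may start only after all map tasks of its job are complete. All workloads of a job are revealed when it arrives. We scale time so that they lie in $[4,4P]$, where $P\ge2$ is known. Logarithms are to base 2 unless indicated otherwise.

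The scheduler may launch a copy of a task on an idle machine and may kill a copy at any time. At speed $s$, a task of workload $p$ completes once some copy has run for time $p/s$ without interruption. The cost is the weighted sum of job flowtimes, where a flowtime is completion time minus arrival time.

Let OPT be the least cost of an offline schedule on $M$ unit-speed machines. Such a schedule needs neither kills nor clones. An algorithm is *$s$-speed $c$-competitive* if its expected cost on $M$ machines of speed $s$ is at most $c\cdot\mathrm{OPT}$ on every input.

### A. Queues and backup groups

Put $L=\lfloor\log P\rfloor+1$. Throughout Sections III–V we assume $M\ge16L$ and set
$$r=\lfloor M/(4L)\rfloor\ge4,\qquad H=rL,\qquad\text{so that }4H\le M\le 8H.$$
We run one scheduler for map tasks and another for reduce tasks, each on $2H$ machines. What follows describes either scheduler.

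A task has *class* $k\in\{0,\dots,L-1\}$ if its workload lies in $[4\cdot2^k,8\cdot2^k)$. A *bundle* consists of the tasks of one job, one phase and one class. It is *ready* once precedence allows its tasks to start. Table I lists the notation.

**Table I. Notation for one scheduler**

| Symbol | Meaning |
|---|---|
| $a_j,\ w_j$ | Arrival time and weight of the job of bundle $j$ |
| $e_j,\ C_j$ | Times at which $j$ becomes ready and completes |
| $k_j,\ n_j$ | Class of $j$ and its number of tasks |
| $x_j$ | Current number of unfinished tasks of $j$ |
| $V_j=n_j2^{k_j}$ | Volume of $j$ |
| $F_j^*$ | Flowtime of the job of $j$ in a fixed optimal schedule |
| $\varphi_j$ | $\max\{F_j^*,\ e_j-a_j\}$ |
| $W(t)$ | Weight of the ready, unfinished bundles |
| $A$ | $\sum_jw_j(C_j-e_j)=\int W(t)\,dt$ |
| $\Phi$ | $\sum_jw_j\varphi_j$ |

A class-$k$ copy is given a *run* of length $d_k=8\cdot2^k/s$, and we record its completion only at the end of the run. The class-$k$ *rounds* are the intervals $[id_k,(i+1)d_k)$ for integers $i\ge0$.

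Each class keeps a list of its ready, unfinished tasks. The list is arranged bundle by bundle in non-increasing order of $w_j/x_j$, which is the weighted SRPT priority used in [1]. The *backlog* $U_k(t)$ is the total weight of the bundles that have a task beyond position $2H$ in this list. The functions $U_k$ and $W$ are right-continuous, vanish for $t<0$, and satisfy $\sum_kU_k\le W$.

The machines are used as follows.

- **Backup groups.** Each class owns $r$ machines. At the start of each of its rounds, they launch the first $r$ tasks in the list, or all of them if there are fewer. A task already running elsewhere is cloned. These runs are never killed.
- **The pool.** The other $H$ machines are shared. A pool machine may *serve* class $k$ when $U_k>0$. It then launches the first task in the list that has no running copy. This task is among the first $2H$.

Our two algorithms differ only in how they manage the pool.

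### B. From flowtime to service

The *value* of a class-$k$ pool run is $U_k$ at its launch. Let $Z$ be the sum of length times value over all pool runs that are not killed.

**Lemma 1.** *Let $s\ge64$, $D_j\ge\varphi_j$ and $t_j\in[e_j,a_j+D_j]$. Then*
$$rA+Z\le\frac{32}{s}\sum_jV_jU_{k_j}(t_j)+10H\sum_jw_jD_j .$$

The optimum may execute a reduce bundle before it becomes ready in our schedule. The next lemma lets us measure the backlog at such earlier times too.

**Lemma 2.** *Let $s\ge2048$, $N\ge1$ and $f_j\ge\varphi_j$. Let $u_j$ be the minimum of $U_{k_j}$ on $[a_j-Nf_j,\ a_j+Nf_j]$. Then*
$$\frac78rA+Z\le\frac{32}{s}\sum_jV_ju_j+20NLH\sum_jw_jf_j .$$

The proofs are in Appendices A and B.

**Remark 1.** It suffices to prove $A\le R\Phi$ for both schedulers, with $R\ge1$. A job has at most $L$ bundles per phase, so
$$\Phi_{\rm map}\le L\cdot\mathrm{OPT},\qquad \Phi_{\rm red}\le L(\mathrm{OPT}+A_{\rm map}).$$
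The total cost is then at most $A_{\rm map}+A_{\rm red}\le3R^2L^2\cdot\mathrm{OPT}$.

## IV. Online Scheduling with Slow Start

### A. Algorithm design

Each round bids for a share of the pool. A class multiplies its bid by $\gamma\ge2$ after an undisturbed round and halves it after a disturbed one. A class can thus lose much work only after it has recently completed much work.

The *worth* of a class-$k$ round $J$ starting at time $t$ is $\omega_J=d_kU_k(t)$. A round *survives* if it is never aborted. Note that any two rounds are nested or disjoint.

**Algorithm 1 (Slow start).** Whenever some rounds start, launch their backup runs and then do the following.

1. For each starting round $J$, let $\beta'$ be the bid of the preceding round of its class, or $0$ if there is none. Set its bid to
$$\beta_J=\begin{cases}\min\{\omega_J,\ \omega_J/L+\beta'/2\}&\text{if the preceding round was aborted,}\\ \min\{\omega_J,\ \omega_J/L+\gamma\beta'\}&\text{otherwise.}\end{cases}$$
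Its share is $\xi_J=\beta_J/\omega_J$, where $0/0=0$.
2. Abort every current round $J$ for which the bids of all shorter rounds started inside $J$ so far, including those starting now, total more than $\omega_J/(4\gamma)$. Kill its pool runs.
3. Consider the starting rounds that are not aborted, longest first. If $\lfloor\xi_JH/2\rfloor$ pool machines are idle, that many serve the class of $J$. Otherwise none do.

### B. Resource augmentation analysis

The bids connect the two schedules. Slow start ensures that the pool collects a fixed fraction of all bids. On the other hand, every task executed by the optimum spans many rounds of its class. Over those rounds, either the class's own bid grows large or shorter rounds bid heavily.

**Lemma 3.** *Let $s\ge2^{13}\gamma^2+4\log_\gamma L$. Suppose $U_{k_j}\ge u_j\ge 0$ throughout $[a_j,a_j+F_j^*]$ for every $j$. Then Algorithm 1 satisfies*
$$Z\ge\frac{32}{s}\sum_jV_ju_j-\frac{rA}{2}.$$

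The proof is in Appendix C.

**Theorem 1.** *Let $M\ge16L$, $\gamma\ge2$ and $s\ge2^{13}\gamma^2+4\log_\gamma L$. Algorithm 1 is $s$-speed $O(L^6)$-competitive. If every job is a single task, it is $s$-speed $20L$-competitive. For $\gamma=2+(\log L)^{1/3}$, the required speed is $O(\log\log P/\log\log\log P)$.*

*Proof.* Apply Lemma 2 with $N=1$ and $f_j=\varphi_j$, and then Lemma 3. This gives $\frac38rA\le20LH\Phi$, so $A\le54L^2\Phi$. Remark 1 yields the first claim.

For single-task jobs, $e_j=a_j$ and $\Phi=\mathrm{OPT}$. Apply Lemma 1 with $D_j=F_j^*$ and with $t_j$ minimizing $U_{k_j}$ on $[a_j,a_j+F_j^*]$. Lemma 3 then gives $rA/2\le10H\cdot\mathrm{OPT}$.

Finally, the stated $\gamma$ makes both $\gamma^2$ and $\log_\gamma L$ of order at most $\log L/\log\log L$. ∎

## V. Online Scheduling at Constant Speed

### A. Algorithm design

At constant speed, a task of the optimum spans too few rounds for a bid to grow. Our second algorithm kills a long run only when an offline computation shows that recent arrivals need its machine.

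Let $B$ be the least power of two that is at least $L^32^{\sqrt{L\log L}}$. Let $K$ be the least integer with $B^K\ge2^L$, so that $K\le L$. Put
$$m=8r,\qquad \varepsilon_\ell=\frac1{320B^2L^{5\ell}}\quad(\ell\ge0).$$

A *frame* is an interval $J=[i2^k,(i+1)2^k)$ with integers $i\ge0$ and $0\le k<L$. Write $J^-$ and $J^+$ for the intervals of the same length immediately before and after it. If $B^\ell\le|J|<B^{\ell+1}$, its *budget* is
$$b(J)=\varepsilon_\ell\int_{J^-}W(t)\,dt .$$
This number is known when $J$ starts.

Let $S(I)$ be the set of bundles with $a_j\in I$. For a set $S$ of bundles, define
$$g(S,h,T)=\min\sum_{j\in S}w_j\min\{F_j,T\}.$$
The minimum is over non-preemptive schedules on $hm$ unit-speed machines that respect the arrival times $a_j$. Ready times are ignored. Here $F_j$ is the completion time of bundle $j$ minus $a_j$. Tasks may be omitted, in which case their bundle has $F_j=\infty$.

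For $t\in J$, let $q_J(t)$ be the least $h\in\{0,\dots,L-1\}$ such that
$$g\big(S(J\cap[0,t]),h,|J|\big)\le b(J),$$
or $L$ if there is none. This function is non-decreasing on $J$. Write $q_J$ for its final value.

Divide the pool into *layers* $1,\dots,L$ of $r$ machines each. The *limit* $\lambda_y(t)$ of layer $y$ is the length of the longest frame $J\ni t$ with $q_J(t)<y$, or $1$ if there is none. The *age* of a layer is the time since its last reset, where time $0$ counts as a reset.

**Algorithm 2 (Budgeted resets).** At every time $t$, after any backup launches, do the following for each layer $y$.

1. If its age is at least $\lambda_y(t)$, kill all its runs and reset it.
2. Let $\alpha$ be its age. Among the classes with $2^k\le4\alpha$, each idle machine of the layer serves one with the largest backlog, provided that backlog is positive.

### B. Resource augmentation analysis

For each *level* $\ell=1,\dots,K$, define
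$$h_\ell(t)=\min\{q_J(t):J\ni t,\ |J|\ge B^\ell\},$$
where an empty minimum is $L$. Thus $h_K\equiv L$. The definitions give
$$y\le h_\ell(t)\ \Longrightarrow\ \lambda_y(t)<B^\ell. \tag{1}$$

For $\ell<K$, cut every frame of length $B^\ell$ into maximal intervals on which $h_\ell$ is constant. Call these the level-$\ell$ *segments*. There are at most $L+1$ per frame, since $h_\ell$ is non-decreasing there. The *witness* of a segment $I$ with value $h$ is a schedule attaining $g(S(I),h,B^\ell)$. For $j\in S(I)$, let $c_j^\ell=\min\{F_j,B^\ell\}$ in this witness.

Level $K$ has the single segment $[0,\infty)$. Its witness is the optimal schedule, which fits on $Lm\ge M$ machines, and we set $c_j^K=\varphi_j$.

**Lemma 4.** *For every level, $G_\ell:=\sum_jw_jc_j^\ell\le\Phi+L^2\varepsilon_\ell A$.*

Set $f_j=\max_\ell c_j^\ell$ and $N=2B^2$, and define $u_j$ as in Lemma 2. Budgets per unit of cost shrink from one level to the next. A witness therefore rarely exceeds the budgets of the shorter frames, and this leads to the main estimate.

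**Lemma 5.** *For $s\ge2048$, Algorithm 2 satisfies*
$$\sum_jV_ju_j\le64Z+24rA+8L^3r\Phi/\varepsilon_{K-1}.$$

The proofs are in Appendices D and E.

**Theorem 2.** *For $M\ge16L$ and $s\ge2048$, Algorithm 2 is $s$-speed $2^{O(\sqrt{L\log L})}$-competitive.*

*Proof.* Lemma 4 gives $\sum_jw_jf_j\le L\Phi+L^3\varepsilon_1A$. Substitute this and Lemma 5 into Lemma 2, cancel $Z$, and divide by $r$:
$$\frac78A\le\frac38A+\frac{L^3\Phi}{8\varepsilon_{K-1}}+40B^2L^3\Phi+\frac18A .$$
Hence $A\le240B^2L^{5K}\Phi$. Both $\log B$ and $K\log L$ are $O(\sqrt{L\log L})$, so Remark 1 completes the proof. ∎

### C. Stragglers

Suppose now that only a nominal workload $p$ is known for each task. The actual workloads of all copies are independent. Each is at least its nominal value $p$, and at most $2p$ with probability at least $1/2$. This includes the Pareto distribution considered in [1], with scale $p$ and any shape at least $1$.

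Define $P$ and OPT from the nominal workloads. Then OPT is a lower bound on the cost of every unit-speed scheduler, with or without cloning.

**Corollary 1.** *In this model, Theorems 1 and 2 hold in expectation with four times the speed and a further factor $O(\log^2M)$ in the ratio.*

The proof is in Appendix F.

## VI. Lower Bounds

Both results in this section use single-task jobs with fixed, known workloads. They apply to randomized algorithms against an oblivious adversary.

**Theorem 3.** *Let $s\ge1$ be an integer and $M>\sqrt{\log P}$. Suppose that*
$$\sigma=\Big\lfloor\sqrt{\log P}\big/(512s)^{s+2}\Big\rfloor\ge1 .$$
*Then every $s$-speed algorithm, even with kills and clones, has competitive ratio at least $2^\sigma/10$.*

The proof is in Appendix G. For constant $s$, the bound is $2^{\Omega(\sqrt{\log P})}$, which nearly matches Theorem 2. For $s\le\frac1{10}\log\log P/\log\log\log P$ and large $P$, it exceeds $2^{(\log P)^{1/3}}$. The speed in Theorem 1 is therefore optimal up to a constant factor among algorithms with a polylogarithmic ratio.

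**Proposition 1.** *Suppose a copy cannot be stopped before its task completes. For every $M$ and every integer $s\ge1$, every $s$-speed algorithm has competitive ratio $\Omega(P^{1/(16s)}/s^2)$.*

The proof is in Appendix H. Without kills, a polylogarithmic ratio thus requires speed $\Omega(\log P/\log\log P)$.

**Remark 2.** These proofs need only that a successful copy runs for at least $p/s$. They still apply if cloning gives a bounded speedup, since that speedup can be absorbed into $s$. In particular, a ratio depending only on $\epsilon$ at speed $1+\epsilon$, as stated in [1], is impossible when interrupted work is lost.

## VII. Conclusions

For known workloads on $M\ge16L$ machines, we have determined the order of the speed needed for a polylogarithmic ratio without checkpointing. It is exponentially smaller with kills than without them. At every sufficiently large constant speed, the optimal ratio is $2^{(\log P)^{1/2+o(1)}}$.

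We have not closed the factor $\sqrt{\log\log P}$ in this exponent, nor decided whether speed polynomial in $\log\log P$ allows a constant ratio. Smaller clusters and completely unknown workloads are also outside our upper bounds.

## Appendix

We use one volume bound repeatedly. The optimum performs at least $4V_j$ work on bundle $j$ during $[a_j,a_j+\varphi_j]$. If these intervals, for some set of bundles, all lie in one interval of length $z$, then that set satisfies
$$\sum_j V_j\le Mz/4\le2Hz. \tag{2}$$

### A. Proof of Lemma 1

Say that a class-$k$ pool run *passes* the bundles counted in $U_k$ at its launch. A backup run passes the bundles of its class that have a task beyond position $r$ at its launch. A run of bundle $i$ can pass $j$ only if $w_j/x_j\le w_i/x_i$ at that moment. We allow $i=j$.

Let $\Pi$ be the sum, over all unkilled runs, of the length of the run times the weight it passes. Pool runs contribute $Z$.

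Consider a class-$k_j$ round that starts while $j$ is ready and unfinished. Either $r$ backup runs pass $j$, or all its remaining tasks are launched and it finishes by the end of the round. The bundle waits less than $d_{k_j}$ for its first round. Therefore
$$\Pi\ge Z+rA-2r\sum_jw_jd_{k_j}. \tag{3}$$

Order the bundles by ready time. Suppose $i$ precedes $j$ and both have class $k$. Let $x_{ij}$ be the number of unfinished tasks of $i$ at time $e_j$.

Fix one kind of run, pool or backup. When such a run of $i$ first passes $j$, we have $x_i\le\min\{x_{ij},\,n_jw_i/w_j\}$. Each task has at most one unkilled run of each kind. These runs therefore contribute at most $d_k\min\{w_jx_{ij},w_in_j\}$ by passing $j$. The same bound holds for runs of $j$ passing $i$. Adding the runs that pass their own bundle gives
$$\Pi\le\sum_jd_{k_j}\Big(2w_jn_j+4\sum_{i<j,\ k_i=k_j}\min\{w_jx_{ij},w_in_j\}\Big). \tag{4}$$

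Fix $j$ and put $k=k_j$. The bundles $i$ counted in $U_k(t_j)$ contribute at most $n_jU_k(t_j)$ to the inner sum. For every other $i$, each of its $x_{ij}$ tasks either completes in $(e_j,t_j]$ or is among the first $2H$ at time $t_j$. There are at most $2H\big((t_j-e_j)/d_k+2\big)$ such tasks in total. Combining (3) and (4),
$$rA+Z\le\frac{32}s\sum_jV_jU_{k_j}(t_j)+\sum_jw_j\Big(8HD_j+(16H+2r+2n_j)d_{k_j}\Big).$$
Since $\varphi_j\ge4\cdot2^{k_j}$ and $s\ge64$, we have $d_{k_j}\le\varphi_j/32$. By (2), $2n_jd_{k_j}=16V_j/s\le H\varphi_j/2$. The last bracket is thus at most $10HD_j$. ∎

### B. Proof of Lemma 2

Put $D_j=(NL+1)f_j\le 2NLf_j$, and let $v_j$ be the minimum of $U_{k_j}$ on $[a_j+f_j,a_j+D_j]$. Lemma 1 gives
$$rA+Z\le\frac{32}s\sum_jV_jv_j+20NLH\sum_jw_jf_j .$$

Fix $\theta>0$ and a class $k$. If a class-$k$ bundle has $u_j<\theta\le v_j$, then $[a_j+f_j,a_j+D_j]$ lies in one component of $\{t:U_k(t)\ge\theta\}$. Let this component have left endpoint $\tau$ and length $z$. Then $f_j\le z/(NL)$. Since $u_j<\theta$, we also have $a_j-Nf_j<\tau\le a_j+f_j$.

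Consequently $[a_j,a_j+f_j]\subseteq[\tau-f_j,\tau+(N+1)f_j]$. For all such bundles of this component, these intervals fit in one interval of length $(N+2)z/(NL)\le3z/L$. By (2), their total volume is at most $6rz$.

Summing over components and classes and integrating over $\theta$ gives
$$\sum_jV_j(v_j-u_j)^+\le6r\int\sum_kU_k(t)\,dt\le6rA .$$
The lemma follows because $6\cdot32/s\le1/8$. ∎

### C. Proof of Lemma 3

Let $\mathcal B$ be the sum of all bids and $\mathcal B'$ the sum of the bids of surviving rounds.

A bundle counted in $U_k$ at the start of a class-$k$ round has a task that is not launched in that round. It stays unfinished throughout the round, so $\sum_J\omega_J\le A$. Summing the bidding rule gives $\mathcal B\le A/L+\gamma\mathcal B'+\mathcal B/2$, that is,
$$\mathcal B'\ge\frac{\mathcal B}{2\gamma}-\frac A{\gamma L}. \tag{5}$$

*The pool collects the bids.* Let $X_J$ be the total share of the longer rounds that contain $J$ and are still not aborted after step 2 at the start of $J$. If $X_J\le1$, at least $H/2$ pool machines are idle when $J$ is considered. In every case, a surviving round therefore receives at least $\frac H2\xi_J(1-X_J)-1$ machines.

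For any round $I$, the shorter rounds $J$ for which $\xi_I$ is counted in $X_J$ have total bid at most $\omega_I/(4\gamma)$. Hence
$$\sum_J\beta_JX_J\le\sum_I\frac{\xi_I\omega_I}{4\gamma}=\frac{\mathcal B}{4\gamma}.$$
Each machine of a surviving round $J$ adds $\omega_J$ to $Z$. Using (5), $\gamma\ge2$ and $r\ge4$,
$$Z\ge\frac H2\Big(\mathcal B'-\frac{\mathcal B}{4\gamma}\Big)-A\ge\frac{H\mathcal B}{8\gamma}-\frac{rA}2 . \tag{6}$$

*The bids cover the optimum.* Take a task of a bundle $j$ with $u_j>0$, and put $k=k_j$ and $\omega=d_ku_j$. Its execution interval in the optimum has length at least $sd_k/2$. The interval contains $n\ge s/2-2$ consecutive class-$k$ rounds, each of worth at least $\omega$. For these rounds, put
$$z_J=\log_\gamma\min\{\beta_J/\omega,1\}\in[-\log_\gamma L,\,0].$$

Among the first $n-1$ rounds, let $n_0$ be the number aborted, $n_1$ the number that survive with $\beta_J\ge\omega/\gamma$, and $n_2$ the number of other survivors. From a round to the next, $z_J$ changes by at least $-1$, $0$ and $1$ in these three cases. Thus $n_2-n_0\le\log_\gamma L$, and
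$$2n_0+n_1\ge n-1-\log_\gamma L\ge s/4 .$$

Each aborted round contains shorter rounds of total bid more than $\omega/(4\gamma)$. The rounds contained in the execution interval therefore have total bid at least
$$\frac{n_0\omega}{4\gamma}+\frac{n_1\omega}\gamma\ge\frac{s\omega}{32\gamma}=\frac{2^ku_j}{4\gamma}.$$

A round lies in at most $M\le8H$ execution intervals. Summing over tasks gives $\sum_jV_ju_j\le32\gamma H\mathcal B$. Since $s\ge2^{13}\gamma^2$, we obtain $\frac{32}s\sum_jV_ju_j\le H\mathcal B/(8\gamma)$. Now apply (6). ∎

### D. Proof of Lemma 4

The case $\ell=K$ is immediate. For $\ell<K$, the optimum is a feasible schedule for every segment of value $L$, so these segments contribute at most $\Phi$ in total.

Take a segment $I$ of value $h<L$ that contains an arrival, and let $t$ be its last arrival time. Some frame $J\ni t$ with $|J|\ge B^\ell$ has $q_J(t)=h$. This frame contains $I$. Assign $I$ to the pair $(J,h)$.

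For a fixed pair, take the latest time $t$ among its assigned segments. Some schedule of $S(J\cap[0,t])$ on $hm$ machines has cost at most $b(J)$, with flowtimes truncated at $|J|\ge B^\ell$. Restricting it to each assigned segment shows that their witnesses cost at most $b(J)$ together.

There are $L$ choices of $h$ and at most $L$ frame lengths. For each length at least $B^\ell$, the budgets sum to at most $\varepsilon_\ell A$. ∎

### E. Proof of Lemma 5

Call $[a_j,a_j+f_j]$ the *window* of $j$. We use the identity
$$\sum_jV_ju_j=\int_0^\infty\sum_{j:\,u_j\ge\theta}V_j\,d\theta. \tag{7}$$
Steps 1 and 3 bound two exceptional parts of this integral. Steps 4 and 5 charge the rest to the pool.

**Step 1: Bundles that cross a segment boundary.** Say that $j$ *straddles* if, for some $\ell<K$, we have $f_j\le B^{\ell-1}$ and its window is not contained in one level-$\ell$ segment. Its window then contains the left endpoint $\tau$ of such a segment.

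Fix $\ell$, $\tau$ and $\theta$. Let $f$ be the largest $f_j$ among these bundles with $u_j\ge\theta$. Their windows lie in $[\tau-f,\tau+f]$, so their volume is at most $4Hf$ by (2). The bundle attaining $f$ shows that $W\ge\theta$ on $[\tau,\tau+Bf]\subseteq[\tau,\tau+B^\ell]$. Their contribution to (7) is therefore at most
$$\frac{4H}B\int_\tau^{\tau+B^\ell}W(t)\,dt .$$
For each $\ell$, a point lies in at most $2(L+1)$ of the intervals $[\tau,\tau+B^\ell)$. All straddling bundles together contribute at most $8(K-1)(L+1)HA/B\le8rA$.

**Step 2: Choosing a witness.** Fix $\theta>0$, and let $X$ be the set of non-straddling bundles with $u_j\ge\theta$.

Say that level $\ell<K$ is *open at $t$* if some class $k$ with $2^k<B^\ell$ has $U_k\ge\theta$ at every point within distance $B^{\ell+1}$ of the length-$B^\ell$ frame containing $t$. Level $K$ is never open.

For $j\in X$, let $\ell_0(j)$ be the least $\ell$ with $B^\ell>2^{k_j}$. For $\ell_0(j)\le\ell<K$, there are two cases.

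- If $f_j>B^{\ell-1}$, then class $k_j$ makes level $\ell$ open throughout the window, because $f_j+B^\ell+B^{\ell+1}\le Nf_j$.
- Otherwise the window lies in one level-$\ell$ segment. The level is then open on all of the window or on none of it.

Let $\ell(j)$ be the least level $\ell\ge\ell_0(j)$ that is not open on the window. If $\ell=\ell(j)<K$, then $c_j^\ell\le f_j\le B^{\ell-1}$, so the witness flowtime of $j$ is not truncated. In all cases, the window lies in one level-$\ell(j)$ segment, and that segment's witness executes all tasks of $j$ inside the window.

Each execution has length at least $4\cdot2^{k_j}$. It therefore contains $J^-\cup J\cup J^+$ for some frame $J$ of length $2^{k_j}$. Call the earliest such $J$ the *core* of the task, and call $\ell(j)$ the task's level. The lengths of the cores of bundle $j$ sum to $V_j$.

**Step 3: Cores on which the witness is expensive.** A task of level $\ell$ with core $J$ is *bad* if
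$$\sum_{i\in S(J)}w_ic_i^\ell>b(J), \tag{8}$$
and *good* otherwise.

For a fixed pair $(\ell,J)$, at most $8H$ tasks have this level and core, since one witness runs them simultaneously. There are none unless $W\ge\theta$ throughout $J^-$. Moreover, $|J|<B^\ell$. After integration over $\theta$, the pair contributes at most
$$8H|J|\min_{J^-}W\le8H\,b(J)/\varepsilon_{\ell-1}.$$

Each bundle arrives in $L$ frames, so the frames satisfying (8) have total budget at most $LG_\ell$. By Lemma 4, bad tasks contribute at most
$$8HL\sum_{\ell=1}^K\frac{G_\ell}{\varepsilon_{\ell-1}}\le\frac{8L^3r\Phi}{\varepsilon_{K-1}}+8rA .$$

**Step 4: Assigning good tasks to layers.** A good task of level $\ell$ with core $J$ *claims* every layer $y$ with $q_J<y\le h_\ell$. Here $h_\ell$ denotes its constant value on the window. Let $\Omega_y$ be the union of the cores of the tasks that claim $y$.

Fix a time $t$. Let $\nu_\ell$ be the number of good tasks of level $\ell$ whose core contains $t$. If $\nu_\ell>0$, let $J_\ell$ be the shortest of these cores.

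One witness runs all these tasks, and they occupy $\nu_\ell$ machines throughout $J_\ell\cup J_\ell^+$. This witness also covers $S(J_\ell)$. Every bundle of $S(J_\ell)$ with witness flowtime at most $|J_\ell|$ runs within $J_\ell\cup J_\ell^+$, and hence on the other $mh_\ell(t)-\nu_\ell$ machines. Since (8) fails,
$$q_{J_\ell}\le h_\ell(t)-\lfloor\nu_\ell/m\rfloor .$$
The task with core $J_\ell$ therefore claims at least $\lfloor\nu_\ell/m\rfloor$ layers.

Now suppose $\ell<\ell'$ and both counts are positive. Level $\ell$ is not open at $t$. If $|J_{\ell'}|<B^\ell$, the bundle $j'$ owning this core would have $\ell_0(j')\le\ell<\ell(j')$, which would make level $\ell$ open at $t$. Hence
$$|J_\ell|<B^\ell\le|J_{\ell'}|,\qquad\text{and so}\qquad h_\ell(t)\le q_{J_{\ell'}} .$$

The layers claimed through $J_\ell$ and $J_{\ell'}$ are thus disjoint. The two cores also belong to different classes, each with backlog at least $\theta$ at time $t$. It follows that
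$$\sum_\ell\nu_\ell\le m\,\#\{y:t\in\Omega_y\}+m\,\#\{k:U_k(t)\ge\theta\}. \tag{9}$$

**Step 5: A claimed layer does useful work.** We show that each machine of layer $y$ spends at least $|\Omega_y|/8$ time on unkilled runs of value at least $\theta$.

Write $\Omega_y$ as a disjoint union of maximal cores. On such a core $J$ we have $\lambda_y\ge|J|$, because $q_J<y$. So $J$ contains at most one reset. Call the interval between two consecutive resets an *epoch*, and assign $J$ to an epoch containing at least half of it.

Consider an epoch $E$ that starts at $\tau$ and has an assigned core. Let $J$ be the last such core, let $j$ be the bundle of a task with core $J$ that claims $y$, and put $\alpha=\sup(J\cap E)-\tau$. The cores assigned to $E$ have total length at most $2\alpha$. In particular, $2^{k_j}\le2\alpha$. By (1) and the reset rule, $\alpha\le B^{\ell(j)}$.

There is a class $k$ with $2^k\le2\alpha$ and $U_k\ge\theta$ throughout $[\tau,\tau+\alpha]$:

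- If $\alpha\le B^{\ell_0(j)}$, take $k=k_j$. This works because $\alpha\le B2^{k_j}\le Bf_j$ and $\tau+\alpha$ lies in the window of $j$.
- Otherwise $B^\ell<\alpha\le B^{\ell+1}$ for some $\ell_0(j)\le\ell<\ell(j)$. This level is open at $\tau+\alpha$, which supplies the class.

From age $\alpha/2$ until age $\alpha$, this class may be served. No machine of the layer is idle then, and every run launched has value at least $\theta$. A run launched by age $\alpha$ lasts at most $32\alpha/s\le\alpha/64$. After discarding the first and last partial runs, each machine has unkilled runs of value at least $\theta$ with total length at least $\alpha/4$. Summing over epochs proves the claim.

Integrating the claim over $\theta$ gives $\int_0^\infty\sum_y|\Omega_y|\,d\theta\le8Z/r$. Integrating (9) over $t$ and $\theta$ now bounds the contribution of good tasks by $8mZ/r+mA=64Z+8rA$. Adding Steps 1 and 3 proves the lemma. ∎

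### F. Proof of Corollary 1

Run either algorithm with speed parameter $2s$ on machines of speed $4s$. A run is then long enough for twice the nominal workload. Inspect its outcome only at its scheduled end, and discard the copy if it has not finished. In this proof, "unkilled" means that a run reaches its scheduled end. Given the history observed before that end, such a run succeeds with probability at least $1/2$.

Only two steps of Appendix A change.

First, runs of one kind on one task do not overlap. From any launch onward, the expected number of unkilled ones is at most $2$. Hence (4) holds in expectation with its right side doubled.

Second, a bundle that is not passed in a backup round has at most $r$ unfinished tasks, all of which are launched. The expected number of such rounds is at most $\sum_{i\ge0}\min\{1,r2^{-i}\}=O(\log M)$. Hence (3) holds in expectation with its error term multiplied by $O(\log M)$. These two bounds also show that $\mathbb E A$ is finite.

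The remaining estimates hold for every outcome. The doubled speed parameter restores the coefficient $32/s$ in Lemmas 1 and 2, and the proof of Lemma 3 gives that same coefficient. In the proof of Theorem 2, the term $A/8$ becomes $A/4$, which can still be absorbed. Each bound $A\le R\Phi$ thus becomes $\mathbb EA\le O(R+\log M)\,\mathbb E\Phi$. Remark 1 completes the proof. ∎

### G. Proof of Theorem 3

By Yao's principle, it suffices to give a random input that is hard for every deterministic algorithm. The notation here is local. Put
$$\rho=\frac1{512s},\quad \pi=\rho^{2s},\quad D=\frac{64s\sigma}\pi,\quad Q=\frac{2^\sigma}\pi,\quad N=2sQ,\quad x=\Big\lfloor\frac M{\sigma+1}\Big\rfloor\ge\frac M{4\sigma}.$$

**The input.** We build a tree of *gadgets*. A gadget of depth $i$ occupies a time interval of length $T_i=(4N)^{D-i}$ and has a *mass* $\mu$. The root has depth $0$ and mass $1$. Gadgets of depth $D$ are empty. A gadget of depth $i<D$ is built as follows.

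- Its first half, the *body*, consists of $N$ *cells* of length $2T_{i+1}$. These are grouped into $Q$ *blocks* of $2s$ cells, each of length $p_i=4sT_{i+1}$.
- Each cell is independently *quiet* with probability $\rho$. A block is quiet if all its cells are, which has probability $\pi$.
- The first half of every cell holds a child of mass $\rho\mu/(2N)$, called a *probe*. The second half is empty if the cell is quiet. Otherwise it holds a child of mass $\mu/(2N)$.
- The third quarter of the gadget, its *tail*, is empty. The last quarter holds one more child, whose mass makes the children's masses sum to exactly $\mu$.
- At the end of each quiet block among the first $Q/2$, a batch of $x$ jobs of workload $p_i$ arrives. The expected number of these jobs is $\nu=x\pi Q/2$. Each has weight $\mu/(\nu Qp_i)$.

The masses at each depth sum to $1$. Also $\log(4N)\le22s^2\sigma$, so
$$D\log(4N)\le\sigma^2(512s)^{2s+3}\le\log P .$$
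All workloads therefore lie in $[4,4P]$.

**The online cost.** For a non-root gadget $\Gamma$, let $h(\Gamma)$ be the number of copies of its parent's own jobs that run throughout the interval of $\Gamma$. Along any root-to-leaf path, these numbers sum to at most $M$. Averaging over the leaves by mass,
$$\sum_\Gamma\mu(\Gamma)h(\Gamma)\le M. \tag{10}$$

Fix a gadget of mass $\mu$ and one of its cells. Let $C$ count the copies of the gadget's own jobs that span the cell. If the cell is quiet, then $C\le h(\text{probe})$. Otherwise $C$ is at most $h$ of the second child.

Whether the cell is quiet affects no arrival before the probe ends. Given the gadget's mass, it is therefore independent of $h(\text{probe})$. Since the probe has mass $\rho\mu/(2N)$,
$$\mathbb E\Big[\frac{\mu C}{2N}\Big]\le\mathbb E\sum_{\text{children }\Gamma\text{ in the cell}}\mu(\Gamma)h(\Gamma).$$

Let $Y(\Gamma)$ be the number of $\Gamma$'s own jobs completed by the end of its body. A successful copy lasts at least $p_i/s$, the length of two cells, so it spans a cell. Summing over all cells and using (10),
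$$\mathbb E\sum_\Gamma\mu(\Gamma)Y(\Gamma)\le2NM\le\nu D/2 .$$

A job that is unfinished at the end of the body has flowtime at least $Qp_i/2$ and costs at least $\mu/(2\nu)$. There are $D$ depths with jobs, each of total mass $1$. The expected online cost is thus at least
$$\frac1{2\nu}\Big(\nu D-\frac{\nu D}2\Big)=\frac D4 .$$

**The offline cost.** Form groups $0,\dots,\sigma$ of $x$ machines each. Let $z(\Gamma)$ be the number of ancestors that contain $\Gamma$ in one of their quiet blocks.

- If $z(\Gamma)<\sigma$, run each of its batches on group $z(\Gamma)$ in the next quiet block, or at the start of the tail if there is none. The expected flowtime is at most $p_i/\pi$. Given the ancestors' random choices, the expected cost is at most $\mu/(\pi Q)=2^{-\sigma}\mu$.
- Otherwise run its batches consecutively in the tail, on group $\sigma$. There are at most $Q/2$ batches, so they fit. Their expected cost is at most $3\mu/2$.

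This schedule is feasible. If two gadgets run jobs at the same time, one lies in a quiet block of the other and uses a group with a larger number.

On average, a gadget passes a fraction $\pi\rho/2$ of its mass to children in quiet blocks. For each depth $i\le D$, it follows that
$$\mathbb E\sum_{\Gamma\text{ of depth }i}\mu(\Gamma)4^{z(\Gamma)}=\Big(1+\frac{3\pi\rho}2\Big)^i\le e^{3\sigma/16}\le2^\sigma .$$
The expected mass with $z\ge\sigma$ at each depth is therefore at most $2^{-\sigma}$. Hence $\mathbb E[\mathrm{OPT}]\le\frac52D\,2^{-\sigma}$, and the ratio is at least $2^\sigma/10$. ∎

### H. Proof of Proposition 1

Let $Q$ be the largest multiple of $4$ with $(4sQ)^{16s}\le P$. If $Q=0$, the trivial bound $1/s$ suffices. Otherwise we again use Yao's principle.

The input has levels $i=1,\dots,16s$, with workloads $p_i=4(4sQ)^{16s-i}$. Level $i$ consists of $Q$ periods of length $2p_i$. At the start of each period, $M$ jobs of workload $p_i$ and weight $1/(MQ^2p_i)$ arrive. Divide the level into $4sQ$ equal cells and choose one uniformly at random. Level $i+1$, if it exists, occupies this cell.

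Offline, run each batch in a half of its period that avoids the chosen cell. This gives $\mathrm{OPT}\le32s/Q$.

Now fix a deterministic algorithm. Let $Y_i$ be the number of level-$i$ jobs it completes in the first three quarters of that level when all deeper levels are deleted. The first copy of each such job runs for at least two cell lengths. Within those two lengths, it spans a cell that begins strictly after its launch. If that cell is chosen, the same copy is launched on the full input and occupies its machine throughout the cell.

The chosen cells are nested, so $\sum_i\mathbb E[Y_i]/(4sQ)\le M$. Some level therefore has $\mathbb E[Y_i]\le QM/4$.

With probability $1/4$, independently of $Y_i$, the chosen cell of this level lies in its last quarter. In that event, at least $QM/2-Y_i$ jobs from the first half of the level have flowtime at least $Qp_i/2$. The expected cost is at least $1/32$, so the ratio is at least $Q/(1024s)$. ∎
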